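# A speed limit for biased diffusion on regular graphs, and graphs that approach it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider diffusion on a graph with $N$ vertices, each with $k\ge2$ incoming and $k$ outgoing edges. Edges are crossed at rate $1$ in one direction and $\alpha\in(0,1]$ in the other. For a random graph, Neri and Metz predicted that the relaxation rate is set by the right end of an ellipse. We prove that, at fixed $\alpha$ and for $k\ll\ln^2N$, no graph can move the real part of the second eigenvalue asymptotically below the *focus* $2\sqrt{(2k-1)\alpha}$ of this ellipse. We then construct graphs whose spectrum, apart from four eigenvalues, is real for all $\alpha$ at once. For even $k$, and sizes $N=2^{m+1}k$ with $\ln N\ll k\ll\ln^2N$, they attain the focus asymptotically and so are optimal. For every fixed even $k$ we obtain arbitrarily large graphs within a factor $1.35$ of the focus, and this factor falls below $1.17$ at large $k$. Finally, at fixed $k$ and $\alpha$, any decay rate above the Neri–Metz value costs a prefactor polynomial in $N$.

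***Introduction.***— How fast a diffusion can relax on a large network of given degree is a basic question in spectral graph theory. For symmetric rates the answer is known. The Alon–Boppana theorem bounds the spectral gap by that of the tree [1,2], Ramanujan graphs attain the bound [2,3], and random regular graphs attain it asymptotically [4].

Neri and Metz [5] studied asymmetric rates on randomly oriented regular graphs. From the resolvent equations they derived, heuristically, an elliptic spectrum and a formula for the gap. In the fully directed limit their predictions are now theorems. Coste proved the upper bound on the second eigenvalue [6], He and Huang proved the oriented Kesten–McKay law [7], and Bordenave and Zhu gave a quantitative lower bound [8].

These results concern typical graphs, and much less is known about the best ones. In the fully directed limit there is no Alon–Boppana bound, because all nontrivial eigenvalues of a de Bruijn digraph vanish. Parzanchevski recovered one for almost-normal digraphs [9]. The de Bruijn and spider-web graphs are the closest precedents for our constructions, since their adjacency matrices split into weighted paths [10,11]. They are not expanders, however, and they lose their advantage over random graphs once the ratio of the two rates is much larger than $1/k$.

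Here we bound the gap of every graph in the Neri–Metz ensemble, and we construct expanders that approach the bound. In a range of slowly growing degrees the two results match. There the Neri–Metz value is optimal only for symmetric rates. At fixed degree the two results differ by a small constant factor.

***The spectral gap of a polarized graph.***— A *polarized graph* of degree $k\ge2$ is a digraph in which every vertex has $k$ incoming and $k$ outgoing arcs, with no loops, no repeated arcs and no pairs of opposite arcs. Let $S$ be its $N\times N$ adjacency matrix. Throughout, $0<\alpha\le1$ and

$$A=S+\alpha S^T,\qquad \kappa=k(1+\alpha),\qquad \frac{d\pi}{dt}=(A-\kappa)\pi . \tag{1}$$

These are the matrices of Ref. [5] with $p_+=1$ and $p_-=\alpha$. Remove one copy of the eigenvalue $\kappa$ from the spectrum of $A$, and let $r$ be the largest real part among the remaining eigenvalues. The spectral gap is $g=\kappa-r$, so the fastest graph is the one with the smallest $r$.

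The ellipse of Ref. [5] has semi-axes $h\pm(2k-1)\alpha/h$, where

$$2h^2=k(1+\alpha^2)+\sqrt{k^2(1-\alpha^2)^2+4(k-1)^2\alpha^2}. \tag{2}$$

Its right end $r_0$ and its right focus $f$ are

$$r_0=h+\frac{(2k-1)\alpha}{h},\qquad f=2\sqrt{(2k-1)\alpha}. \tag{3}$$

The inequalities $(2k-1)\alpha\le h^2\le k(1+\alpha^2)$ give $f\le r_0<\kappa$. The predicted gap of a random graph is $g_0=\kappa-r_0$. We use Eqs. (2) and (3) only as definitions, and no proof depends on the heuristic behind them.

***The speed limit.***— The focus is a barrier for every graph.

**Theorem 1.** *Let $\tau=(f/\kappa)\ln(N/2)$. Every polarized graph with $\tau\ge1$ satisfies*

$$r\ge f\left(1-\frac{\ln(14\,\tau^{3/2})}{\tau}\right). \tag{4}$$

*In particular, at fixed $\alpha$ we have $r\ge(1-o(1))f$ whenever $k=o(\ln^2N)$. At fixed $\alpha$ and under the weaker condition $\ln k=o(\ln N)$, the fifth largest modulus of an eigenvalue of $A$ is at least $(1-o(1))f$.*

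The proof adapts the classical count of closed walks [2] and is given in Supplemental material 1. The harder task is to approach this bound, which requires emptying the tip of the ellipse without leaving a single outlier.

***Graphs with a real nontrivial spectrum.***— Suppose that the vertices form four classes of equal size, indexed by $\mathbb Z_4$, and that every arc leads from one class to the next. Let $\mathcal T$ be the space of functions that are constant on each class. We call such a polarized graph *graded* if there is an orthogonal decomposition

$$\mathcal T^\perp=\mathcal H_0\oplus\dots\oplus\mathcal H_\ell,\qquad S\mathcal H_0=0,\qquad S\mathcal H_i\subseteq\mathcal H_{i-1}\quad(i\ge1). \tag{5}$$

We write $\Lambda$ for the norm of $S+S^T$ on $\mathcal T^\perp$.

**Lemma 1.** *On a graded graph, $A$ has the four eigenvalues $\pm\kappa$ and $\pm\mathrm{i}k(1-\alpha)$. Its other eigenvalues are real and lie in $[-\Lambda\sqrt\alpha,\Lambda\sqrt\alpha]$. Moreover, $r=\Lambda\sqrt\alpha$.*

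*Proof.* On $\mathcal T$, the matrix $S$ is $k$ times a cyclic shift, which gives the first four eigenvalues. On $\mathcal T^\perp$, let $D$ multiply $\mathcal H_i$ by $\alpha^{i/2}$. Since $S$ lowers the index $i$ by one and $S^T$ raises it by one,

$$D^{-1}AD=\sqrt\alpha\,(S+S^T). \tag{6}$$

Conjugation by the operator equal to $(-1)^i$ on $\mathcal H_i$ changes the sign of $S+S^T$. Its spectrum on $\mathcal T^\perp$ is therefore symmetric, with largest element $\Lambda$. ∎

Equation (6) is the imaginary gauge transformation of Hatano and Nelson [12]. For $\alpha<1$ it cannot be performed vertex by vertex, because a finite polarized graph has directed cycles. We perform it on spaces of oscillating functions instead. Our main results show that such a grading is compatible with nearly optimal expansion.

**Theorem 2.** *For each $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ with the following property. For all even $k\ge2$ and all $m\ge2$, there is a graded polarized graph of degree $k$ with $N=2^{m+1}k$ vertices and*

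$$\Lambda\le\left(1+\frac1m\right)\left[(1+\varepsilon)\sqrt{8k}+C_\varepsilon\sqrt{\ln N}\right]. \tag{7}$$

**Theorem 3.** *For all even $k\ge2$ and all $m\ge1$, there is a graded polarized graph of degree $k$ with $N=2^{m+2}k$ vertices, $\ell=4m$ and*

$$\Lambda\le3.3\sqrt k. \tag{8}$$

Both are proved in Supplemental material 2, which also treats odd degrees $k\ge7$ at an additive cost $1+\alpha$ in $r$. The graphs do not depend on $\alpha$. They are atypical members of the ensemble, so they do not contradict the prediction for a random graph.

Three regimes are worth separating.

*1. Highly connected graphs.* Fix $\alpha$, take $k$ even and $N=2^{m+1}k$, and let both grow with $\ln N\ll k\ll\ln^2N$. Then $m\to\infty$ and $\tau\to\infty$. Theorem 1, and Theorem 2 with $\varepsilon\to0$ slowly, give

$$\min r=(1+o(1))\sqrt{8k\alpha}, \tag{9}$$

where the minimum runs over all polarized graphs of degree $k$ on $N$ vertices. One sequence of graphs is asymptotically optimal for every fixed $\alpha$. For comparison,

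$$\frac{r_0^2}{k}\longrightarrow 8\alpha+\frac{(1-\alpha)^4}{1+\alpha^2},$$

so $r_0$ is off by a constant factor for every $\alpha<1$. In the wider range $\ln N\ll k\le N^{o(1)}$, the same two theorems show that the minimum of the fifth largest eigenvalue modulus is $(1+o(1))\sqrt{8k\alpha}$.

*2. Fixed degree.* For every even $k$ and every $\alpha\in(0,1]$, Theorems 1 and 3 give

$$2\sqrt{(2k-1)\alpha}\ \le\ \liminf_{N\to\infty}\,\min r\ \le\ 3.3\sqrt{k\alpha}. \tag{10}$$

The ratio of the two sides is less than $1.35$, and it tends to $3.3/\sqrt8<1.17$ as $k$ grows. Thus the optimal $r$ scales with the geometric mean of the two rates, whereas $r_0\ge\sqrt k$ scales with the larger rate.

For $\alpha\le1/8$ we have $h^2\ge k\ge(2k-1)\alpha$, and hence

$$r_0\ge\sqrt k\,(1+3\alpha/2)>3.3\sqrt{k\alpha}.$$

In this range the gap $g_0$ is exceeded in every even degree.

*3. Strong bias.* On a graded graph $g=k(1+\alpha)-\Lambda\sqrt\alpha$ exactly. This tends to $k$ as $\alpha\to0$, while $g_0\to k-\sqrt k$. For the graphs of Theorem 3 with $k\ge4$ we have $0<\Lambda<2k$, so $g$ has an interior minimum at $\alpha=(\Lambda/2k)^2$. The nonmonotonic dependence on $\alpha$, reported in Ref. [5] for $k=2$, therefore occurs on these graphs in every even degree $k\ge4$.

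***Biased diffusion at finite times.***— The rate $g_0$ remains a universal bound on the transient. Norms of vectors are Euclidean.

**Theorem 4.** *Fix $k\ge2$, $\alpha\in(0,1]$ and $\varepsilon>0$. There is a $t_0$ such that, on every polarized graph of degree $k$, the diffusion started at any single vertex satisfies*

$$\|\pi(t)-\mathbf 1/N\|^2\ge e^{-2(g_0+\varepsilon)t}-\frac1N\qquad(t\ge t_0). \tag{11}$$

*Consequently, for fixed $\gamma>g_0$, a bound $\|\pi(t)-\mathbf 1/N\|\le Ke^{-\gamma t}$ valid for all $t\ge0$ requires $K\ge N^{(\gamma-g_0)/(2g_0)-o(1)}$ as $N\to\infty$.*

This is a version, for biased diffusion, of the directed bounds of Refs. [9,13]. It needs no assumption of almost-normality. The proof is in Supplemental material 1.

A polynomial prefactor also suffices. On the graphs of Theorem 3, Eq. (6) gives such a bound with $\gamma=g$ and $K=\alpha^{-2m}\le N^{2\log_2(1/\alpha)}$.

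***Conclusions.***— The end of the Neri–Metz ellipse limits the transient on every graph of fixed degree. Its focus limits the eventual rate when $k\ll\ln^2N$, and we have attained the focus when also $k\gg\ln N$.

We have not determined the exact constant in Eq. (10). In particular, we do not know whether arbitrarily large graphs of fixed degree can exceed $g_0$ by a positive constant when $\alpha$ is close to, but below, $1$.

---

# Supplemental material 1: Derivation of the lower bounds

## Introduction

We prove Theorems 1 and 4. The entries of $A^j$ are sums over walks, where each step has weight $1$ or $\alpha$ according to its direction. All weights are positive, so the graph can be compared with its universal cover. This cover is the $2k$-regular tree with $k$ incoming and $k$ outgoing arcs at each vertex.

A closed walk of length $2j$ on the tree crosses each edge equally often in both directions. Its weight is therefore $\alpha^j$.

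## Closed walks: proof of Theorem 1

The tree has at least $c_j(2k-1)^j$ closed walks of length $2j$ at a given vertex, where $c_j$ is the Catalan number. Hence

$$\operatorname{Tr}A^{2j}\ge Nc_j(f/2)^{2j},\qquad \operatorname{Tr}A^{2j+1}\ge0. \tag{S1}$$

The numbers $c_j/4^j$ are the even moments of the semicircle law on $[-1,1]$. Summing the exponential series gives, for $t\ge0$,

$$e^{t\kappa}+Ne^{tr}\ \ge\ \operatorname{Tr}e^{tA}\ \ge\ N\Phi(tf),\qquad \Phi(\tau)=\frac2\pi\int_{-1}^1e^{\tau x}\sqrt{1-x^2}\,dx. \tag{S2}$$

By Jensen's inequality, $\Phi\ge1$. For $\tau\ge1$, restrict the integral to $[1-1/\tau,1]$ and use $1-x^2\ge1-x$. This gives

$$\Phi(\tau)\ge\frac{4}{3\pi e}\,\frac{e^\tau}{\tau^{3/2}}\ge\frac{e^\tau}{7\tau^{3/2}}.$$

Take $t=\kappa^{-1}\ln(N/2)$, so that $tf=\tau$. Equation (S2) yields

$$e^{tr}\ge\Phi(\tau)-\tfrac12\ge\tfrac12\Phi(\tau)\ge\frac{e^\tau}{14\tau^{3/2}},$$

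which is Eq. (4). At fixed $\alpha$, the quantity $\tau$ is of order $k^{-1/2}\ln N$, so it diverges when $k=o(\ln^2N)$.

Now let $\varrho$ be the fifth largest modulus. By Eq. (S1),

$$4\kappa^{2j}+N\varrho^{2j}\ge Nc_j(f/2)^{2j}.$$

Choose the largest $j$ with $(2\kappa/f)^{2j}\le N/8$. The first term is then at most half of the right side, so $\varrho\ge(f/2)(c_j/2)^{1/(2j)}$. If $\alpha$ is fixed and $\ln k=o(\ln N)$, then $j\to\infty$ and $c_j^{1/(2j)}\to2$. ∎

## Spreading on the tree: proof of Theorem 4

Identify the tree with the Cayley graph of the free group on $k$ generators, with root $o$. Let $A_T$ be the operator (1) on the tree, and set $u_t=e^{tA_T}\delta_o$.

The function $u_t$ is nonnegative, $1\le\|u_t\|\le e^{\kappa t}$, and $u_{t+s}$ is the convolution of $u_t$ and $u_s$. Expanding the square of this convolution and dropping the cross terms gives $\|u_{t+s}\|\ge\|u_t\|\,\|u_s\|$. By Fekete's lemma, the limit

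$$\beta=\lim_{t\to\infty}t^{-1}\ln\|u_t\|\in[0,\kappa]$$

exists. We claim that $\beta\ge r_0$.

Take any $\lambda>\beta$. The vector

$$R=\int_0^\infty e^{-\lambda t}u_t\,dt=\sum_{j\ge0}\lambda^{-j-1}A_T^{\,j}\delta_o$$

is square summable. The second equality holds by monotone convergence.

Let $\zeta$ be the sum of $\alpha^j\lambda^{-2j-1}$ over all closed walks at $o$ that avoid one given edge at $o$, where $2j$ is the length of the walk. Then $0<\zeta\le R(o)<\infty$. Splitting such a walk at its first return gives $\lambda\zeta=1+(2k-1)\alpha\zeta^2$, that is,

$$\lambda=\zeta^{-1}+(2k-1)\alpha\,\zeta. \tag{S3}$$

Let $x$ be at distance $d$ from $o$, and let $w(x)$ be the weight of the geodesic from $o$ to $x$. Cut a walk from $o$ to $x$ at its first visit to each vertex of this geodesic. This gives $R(x)=R(o)\,\zeta^dw(x)$.

A geodesic can be continued by $k$ steps with the same direction as its last step, and by $k-1$ steps with the other direction. For $d\ge1$, therefore,

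$$\sum_{|x|=d}w(x)^2=\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}k&k-1\\(k-1)\alpha^2&k\alpha^2\end{pmatrix}^{d-1}\begin{pmatrix}k\\k\alpha^2\end{pmatrix}.$$

This positive matrix has Perron eigenvalue $h^2$, with $h$ as in Eq. (2). Square summability of $R$ thus forces $\zeta^{-1}>h$.

The function $z+(2k-1)\alpha/z$ increases for $z\ge h$, because $h^2\ge(2k-1)\alpha$. Equation (S3) then gives $\lambda>r_0$. Since $\lambda>\beta$ was arbitrary, the claim follows.

On a finite graph, $e^{tA}\delta_v$ is obtained by summing $u_t$ over the fibres of the covering map that sends $o$ to $v$. Summing nonnegative entries cannot decrease the norm, so $\|\pi(t)\|\ge e^{-\kappa t}\|u_t\|$. Together with $\|\pi(t)-\mathbf 1/N\|^2=\|\pi(t)\|^2-1/N$, this proves Eq. (11).

For the last statement, take $N$ large and choose $t$ with $e^{-2(g_0+\varepsilon)t}=2/N$. Equation (11) gives

$$K^2\ge N^{-1}(N/2)^{\gamma/(g_0+\varepsilon)}.$$

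Since $\varepsilon$ is arbitrary, the bound on $K$ follows. ∎

---

# Supplemental material 2: Construction of the graded graphs

## Introduction

We prove Theorems 2 and 3. The adjacency matrix acts by $(S\psi)(u)=\sum_{u\to v}\psi(v)$.

The first construction combines abelian lifts of exponential order [14] with affine maps, whose action on Fourier modes is familiar from Ref. [15]. These maps move the nonzero frequencies around one long ring. We cut the ring by making pairs of arcs cancel at one frequency.

The second construction uses the 2-lifts of Bilu and Linial [16] and the signing method of Marcus, Spielman and Srivastava [3,17]. The lifts are arranged in a helix, so that one turn around the four classes moves a function by one level of the tower.

We use three published results.

**(a)** [18, Theorem 1.1 and Corollary 3.2] Let $X$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are fixed numbers $b_{ij}$ times independent uniform signs. Put $\sigma^2=\max_i\sum_jb_{ij}^2$ and $\sigma_*=\max_{ij}|b_{ij}|$. For $0<\varepsilon\le1/2$,

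$$\mathbb E\|X\|\le(1+\varepsilon)\left[2\sigma+6\sigma_*\sqrt{\ln d/\ln(1+\varepsilon)}\right].$$

**(b)** [19, Theorem 6.10] A convex $L$-Lipschitz function $F$ of independent variables with values in $[0,1]$ satisfies $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2L^2)}$ for $t>0$.

**(c)** [17, Theorems 3.4 and 4.5, Corollary 4.4] Let $v_1,\dots,v_j$ be independent random vectors with finite support. The expected characteristic polynomial of $\sum_iv_iv_i^T$ has only real roots. For some outcome, the largest eigenvalue of this sum is at most the largest of those roots.

## Cutting a ring of Fourier modes: proof of Theorem 2

Write $k=2n$ and $q=2^m$. Let $\mathbb F$ be the field with $q$ elements, and let $a$ generate its multiplicative group. Put $\chi(x)=(-1)^{\operatorname{tr}x}$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$. We need three standard facts:

- The functions $\chi_\xi(x)=\chi(\xi x)$, for $\xi\in\mathbb F$, form an orthogonal basis of $\mathbb R^{\mathbb F}$.
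- If $\xi_1,\dots,\xi_j$ are linearly independent over $\mathbb F_2$ and $b$ is uniform in $\mathbb F$, then the $\chi(\xi_ib)$ are independent uniform signs.
- Any $m$ consecutive powers of $a$ are linearly independent, since the minimal polynomial of $a$ has degree $m$.

*The graph.* The vertex set is $\mathbb Z_4\times\{1,\dots,n\}\times\mathbb F$, so $N=4nq=2^{m+1}k$. For each ordered pair $(u,v)\in\{1,\dots,n\}^2$, choose $b_{uv},d_{uv}\in\mathbb F$ with $\chi(d_{uv})=-1$. The arcs are

$$(c,u,x)\to(c+1,\,v,\,ax+b_{uv}),\qquad (c,u,x)\to(c+1,\,v,\,ax+b_{uv}+d_{uv}).$$

The two endpoints differ because $d_{uv}\neq0$, and both maps of $x$ are bijections. So this is a polarized graph of degree $k$.

*The grading.* Let $C$ be the cyclic shift on $\mathbb R^{\mathbb Z_4}$. For $\psi\in\mathbb R^4\otimes\mathbb R^n$,

$$S(\psi\otimes\chi_\xi)=\big[(C\otimes B(\xi))\psi\big]\otimes\chi_{a\xi},\qquad B(\xi)_{uv}=\chi(\xi b_{uv})\big[1+\chi(\xi d_{uv})\big]. \tag{S4}$$

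The condition on $d_{uv}$ gives $B(1)=0$, and all entries of $B(0)$ equal $2$.

For $1\le i\le q-2$, let $\mathcal H_i$ consist of all vectors $\psi\otimes\chi_{a^{-i}}$. Let $\mathcal H_0$ be spanned by all vectors $\psi\otimes\chi_1$, together with those $\psi\otimes\chi_0$ for which $\sum_u\psi(c,u)=0$ for each $c$. By Eq. (S4), these spaces satisfy Eq. (5).

The factor $C$ disappears after the orthogonal change of coordinates $C^i$ on $\mathcal H_i$. Hence $\Lambda=\|J\|$, where $J$ is the symmetric block tridiagonal matrix on the levels $0,\dots,q-2$ with zero diagonal blocks and

$$J_{i-1,i}=B(a^{-i}).$$

*The choice of $d_{uv}$.* Take the $d_{uv}$ independent and uniform on $\{d:\chi(d)=-1\}$. For $\xi\notin\{0,1\}$, the elements $1$ and $\xi$ are linearly independent. The number of nonzero entries in any row or column of $B(\xi)$ is therefore binomial with parameters $n$ and $1/2$.

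By Hoeffding's inequality, this number exceeds $n/2+\sqrt{(n/2)\ln N}$ with probability at most $1/N$. There are fewer than $2nq=N/2$ such rows and columns in all. Fix the $d_{uv}$ so that none exceeds the bound.

The moduli of the entries of $J$ are now fixed, and each is $0$ or $2$. A row of $J$ consists of at most one row and one column of the blocks. Its sum of squares is thus at most

$$8\left[\frac n2+\sqrt{\frac n2\ln N}\right]=2k+4\sqrt{k\ln N}\le\left(\sqrt{2k}+\sqrt{2\ln N}\right)^2. \tag{S5}$$

*The choice of $b_{uv}$.* Take the $b_{uv}$ independent and uniform in $\mathbb F$. The signs in the whole matrix $J$ are dependent, but those in a short window are independent.

For $-m\le j\le q-2$, let $J_j$ be the principal submatrix on those levels that lie in $[j,j+m]$. It involves at most $m$ blocks $B(\xi)$, at consecutive powers of $a$. Its nonzero entries above the diagonal therefore carry independent uniform signs.

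Apply (a) with Eq. (S5), $\sigma_*\le2$ and dimension at most $N$. This gives

$$\mathbb E\|J_j\|\le(1+\varepsilon)\sqrt{8k}+C'_\varepsilon\sqrt{\ln N},$$

where $C'_\varepsilon$ depends only on $\varepsilon$.

Write each sign as $2z-1$ with $z\in\{0,1\}$. The norm $\|J_j\|$ extends to a convex function of these variables. Comparison with the Frobenius norm shows that it is $4\sqrt2$-Lipschitz. By (b), it exceeds its mean by more than $8\sqrt{\ln N}$ with probability at most $1/N$.

There are $q+m-1<N$ windows. For some choice of the $b_{uv}$, therefore,

$$\max_j\|J_j\|\le(1+\varepsilon)\sqrt{8k}+(C'_\varepsilon+8)\sqrt{\ln N}. \tag{S6}$$

*Joining the windows.* Each level lies in $m+1$ windows, and each pair of adjacent levels lies in $m$ windows. If $\psi_j$ denotes the restriction of a vector $\psi$ to window $j$, then

$$m\,|\langle\psi,J\psi\rangle|=\Big|\sum_j\langle\psi_j,J_j\psi_j\rangle\Big|\le(m+1)\,\|\psi\|^2\max_j\|J_j\|.$$

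Together with Eq. (S6), this proves Eq. (7). ∎

## Signings with prescribed diagonal bounds

We need a weighted form of the signing theorem of Ref. [3]. Its proof combines (c) with the recursion of Heilmann and Lieb [20].

**Lemma 2.** *Take a finite simple graph with positive edge weights $w_{uv}$. Suppose that positive numbers $\theta_v$ and $y_v$ satisfy*

$$\frac1{y_v}+\sum_{u\sim v}w_{uv}^2\,y_u\le\theta_v\quad\text{for every vertex }v. \tag{S7}$$

*Then there are edge signs $s_{uv}$ such that the signed adjacency matrix $H_s=(s_{uv}w_{uv})$ satisfies $H_s\preceq\Theta$, where $\Theta=\operatorname{diag}(\theta_v)$.*

*Proof.* Take independent uniform signs and fix $t\ge0$. For a set $U$ of vertices, let $Z(U)$ be the expected principal minor of $t+\Theta-H_s$ on $U$, with $Z(\emptyset)=1$. Only permutations made of fixed points and transpositions survive the expectation. For $v\in U$, this gives

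$$Z(U)=(t+\theta_v)\,Z(U\setminus\{v\})-\sum_{u\in U,\,u\sim v}w_{uv}^2\,Z(U\setminus\{u,v\}).$$

We show by induction on $|U|$ that $Z(U)\ge Z(U\setminus\{v\})/y_v>0$. The induction hypothesis gives $Z(U\setminus\{u,v\})\le y_uZ(U\setminus\{v\})$, and Eq. (S7) then completes the step. Thus $\mathbb E\det(t+\Theta-H_s)>0$ for all $t\ge0$.

For a large constant $z$, the matrix $z+H_s-\Theta$ has the form required in (c). Use the vectors $\sqrt{w_{uv}}(\delta_u+s_{uv}\delta_v)$ for the edges, and the deterministic vectors $(z-\theta_v-\sum_{u\sim v}w_{uv})^{1/2}\delta_v$ for the vertices. We have just shown that its expected characteristic polynomial has no root in $[z,\infty)$. Some signing therefore has largest eigenvalue below $z$, which gives $H_s\preceq\Theta$. ∎

## A helix of 2-lifts: proof of Theorem 3

*The chain.* Take disjoint sets with $|X_0|=k/2$ and $|X_1|=|X_2|=|X_3|=k$. For $i\ge0$, put

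$$X_{i+4}=X_i\times\{0,1\}.$$

We define a simple bipartite graph $E_i$ between $X_i$ and $X_{i+1}$. For $0\le i\le3$ it is complete. Given signs $s$ on $E_i$, let $E_{i+4}$ be the corresponding 2-lift: $(x,b)$ is joined to $(x',b')$ when $xx'\in E_i$ and $(-1)^{b+b'}=s_{xx'}$.

Lifts preserve degrees. In $E_i$, every vertex of $X_i$ has degree $k$. A vertex of $X_{i+1}$ has degree $k/2$ if $4\mid i$, and degree $k$ otherwise.

Give the edges of $E_i$ the weight $w_i=\sqrt2$ if $4\mid i$, and $w_i=1$ otherwise. The squared weights from a vertex to an adjacent layer then sum to $k$. The one exception is from $X_{4j}$ to $X_{4j+1}$, where they sum to $2k$.

*The choice of signs.* Lemma 2 cannot be applied to the whole chain, because earlier signs determine later edges. We apply it to successive windows.

Window $j\ge0$ consists of the layers $X_{4j-2},\dots,X_{4j+2}$ and the edges between them, with negative indices omitted. Its edges are determined by the initial graphs and the signs in window $j-1$. We use the following values in Eq. (S7).

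| layer | $\sqrt k\,y_v$ | left side of (S7), divided by $\sqrt k$ | $\theta_v/\sqrt k$ |
|---|---|---|---|
| $X_{4j-2}$ | $1.07$ | $1/1.07+0.65<1.5846$ | $1.6$ |
| $X_{4j-1}$ | $0.65$ | $1/0.65+1.07+0.69<3.2985$ | $3.3$ |
| $X_{4j}$ | $0.69$ | $1/0.69+0.65+2(0.60)<3.2993$ | $3.3$ |
| $X_{4j+1}$ | $0.60$ | $1/0.60+0.69+0.94<3.2967$ | $3.3$ |
| $X_{4j+2}$ | $0.94$ | $1/0.94+0.60<1.6639$ | $1.7$ |

For $j=0$, the omitted layers only decrease the left side. Lemma 2 thus supplies signs for each window in turn.

The windows partition the edges. Two consecutive windows share one layer, on which their values of $\theta_v$ add up to $3.3\sqrt k$. Add the inequalities $H_s\preceq\Theta$ for the windows $0,\dots,m$, and restrict to $X_0\cup\dots\cup X_{4m}$. The signed weighted adjacency matrix $H$ of this part of the chain then satisfies $H\preceq3.3\sqrt k$. Since the chain is bipartite,

$$\|H\|\le3.3\sqrt k. \tag{S8}$$

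*The graph.* The four classes are $X_{4m+1},\dots,X_{4m+4}$, each of size $2^mk$. Orient the edges of $E_{4m+1}$, $E_{4m+2}$ and $E_{4m+3}$ towards the larger index. To close the cycle, draw an arc from $(x,b)\in X_{4m+4}$ to $x'\in X_{4m+1}$ whenever $xx'\in E_{4m}$.

Each vertex of $X_{4m+1}$ receives $2\cdot k/2=k$ of these closing arcs. All other in-degrees, and all out-degrees, are also $k$. The result is a polarized graph with $N=2^{m+2}k$.

*The grading.* Let $B_i:\mathbb R^{X_{i+1}}\to\mathbb R^{X_i}$ be the unweighted biadjacency matrix of $E_i$, and let $\tilde B_i$ be its signed version. For each $i$, define two isometries from $\mathbb R^{X_i}$ to $\mathbb R^{X_{i+4}}$ by

$$(P\psi)(x,b)=\frac{\psi(x)}{\sqrt2},\qquad (Q\psi)(x,b)=\frac{(-1)^b\psi(x)}{\sqrt2}.$$

Their ranges are orthogonal complements. The definition of the lift gives

$$B_{i+4}P=PB_i,\qquad B_{i+4}Q=Q\tilde B_i. \tag{S9}$$

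The four nonzero blocks of $S$ are $B_{4m+1}$, $B_{4m+2}$, $B_{4m+3}$ and $\sqrt2\,PB_{4m}$.

For $0\le i\le4m$, let $U_i=P^eQ$ act on $\mathbb R^{X_i}$. Here $e\ge0$ is the unique integer for which $X_{i+4e+4}$ is one of the four classes. We claim that

$$SU_{i+1}=w_i\,U_i\tilde B_i\qquad(0\le i<4m). \tag{S10}$$

Write $U_{i+1}=P^eQ$ and use Eq. (S9).

- If $4\nmid i$, then $U_i=P^eQ$ and $SU_{i+1}=B_{i+4e+4}P^eQ=P^eQ\tilde B_i$.
- If $4\mid i$, then $U_{i+1}$ maps into $\mathbb R^{X_{4m+1}}$ and $U_i=P^{e+1}Q$. Hence $SU_{i+1}=\sqrt2\,PB_{4m}P^eQ=\sqrt2\,P^{e+1}Q\tilde B_i$.

This proves Eq. (S10).

For $1\le i\le4m$, let $\mathcal H_i$ be the range of $U_i$. Splitting repeatedly into the ranges of $P$ and $Q$ shows that these spaces are mutually orthogonal. It also shows that the orthogonal complement of their sum is

$$\bigoplus_{c=1}^4P^m\mathbb R^{X_c}=\mathcal T\oplus\mathcal H_0,$$

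where $\mathcal H_0$ is spanned by the vectors $P^m\psi$ with $\psi\in\mathbb R^{X_c}$ of sum zero.

For such a $\psi$, Eq. (S9) gives $SP^m\psi=P^mB_{c-1}\psi$ if $c\ge2$, and $SP^m\psi=\sqrt2\,P^{m+1}B_0\psi$ if $c=1$. Both vanish, because $E_0,\dots,E_3$ are complete. Thus $S\mathcal H_0=0$. The range of $U_0=P^mQ$ lies in $\mathcal H_0$, so Eq. (S10) establishes Eq. (5) with $\ell=4m$.

By Eq. (S10), the restriction of $S+S^T$ to $\mathcal T^\perp$ is orthogonally equivalent to the direct sum of $H$ and a zero matrix. Hence $\Lambda=\|H\|>0$, and Eq. (S8) proves the theorem. ∎

## Odd degrees

Take either construction with an even degree $k\ge6$. Define a permutation matrix $\Pi$ as follows. In the first construction it shifts the coordinate $u\in\{1,\dots,k/2\}$ cyclically. In the second, each class is $X_c\times\{0,1\}^m$, and $\Pi$ shifts the coordinate in $X_c$ cyclically.

All cycles of $\Pi$ have length at least three and stay inside one class. So $S+\Pi$ is the adjacency matrix of a polarized graph of degree $k+1$.

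The matrix $\Pi$ is the identity on $\mathcal T$, so the four eigenvalues there shift by $1+\alpha$. It also preserves each $\mathcal H_i$, and hence commutes with $D$. On $\mathcal T^\perp$, the new matrix $A$ is therefore similar to $\sqrt\alpha\,(S+S^T)+\Pi+\alpha\Pi^T$. Bounding the norm of this matrix shows that the new graph satisfies

$$r\le\Lambda\sqrt\alpha+1+\alpha.$$
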